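# How Many Soft Trees Does No-Regret Exploration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft tree-based upper confidence bound algorithm (ST-UCB) of Iwazaki and Suzumura has regret $\tilde{\mathcal O}(\sqrt T)$ when its ensemble is large enough. Their analysis requires at least order $T^6$ trees, and a number that grows super-polynomially with the number of actions. We show that the true requirement is $T^{\kappa+o(1)}$, where

$$\kappa=\frac{1}{2\sqrt{1+4\alpha^2}\,\operatorname{arsinh}\frac1{2\alpha}}<\frac12$$

and $\alpha$ is the hardness of the splits. The exponent depends on neither the dimension nor the depth. Above the threshold, the algorithm, trained by gradient descent, has regret $\mathcal O(\sqrt T\ln^dT)$ for any number of actions. Below it, the worst-case regret is polynomially larger for every confidence width. The threshold is caused by rare trees with large split weights, and a reweighted initialization lowers the requirement to polylogarithmically many trees.

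## 1 Introduction

Bandit algorithms built on trainable models are usually analyzed by enlarging the model until it behaves like a kernel method. Iwazaki and Suzumura [8] did this for soft tree ensembles. The limiting kernel, the tree neural tangent kernel (TNTK) [10], is so smooth that only polylogarithmically many directions matter over $T$ rounds. Nevertheless, their guarantee needs at least order $T^6$ trees, while their experiments use four.

This paper asks how many trees ST-UCB actually needs. The effective dimension suggests a polylogarithmic answer. The $M^{-1/2}$ fluctuations of an ensemble of $M$ trees, compared with the required accuracy $T^{-1/2}$, suggest $M\approx T$. Neither is right. The answer is a power of $T$ that depends on the hardness of the splits and is always below $\sqrt T$.

**Related works.** The analyses of UCB-type neural bandits [11, 16, 18], like that of [8], assume a model size that is a high-degree polynomial in $T$. We know of no matching upper and lower bounds on the size that such an algorithm needs. Smaller sufficient widths are known for supervised learning from i.i.d. data [9, 15]. Those results do not provide confidence bounds at adaptively chosen points.

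For frozen random features, ridge leverage scores govern the required size [2, 4]. The general bound for plain sampling is $\tilde{\mathcal O}(T)$ features. Importance sampling [2, 4] and quadrature [14] can do much better. Recent papers give fast or sharp approximation rates for fixed analytic features [12, 13]. Our question also involves regularization and the training of the features.

We borrow several ideas. Sums of random exponentials are known to have a threshold for the law of large numbers [6]. Our analysis of gradient descent combines per-unit displacement bounds [7], comparison with a fixed reference parameter [9], and a potential function from convex optimization [5].

**Contributions.**

- In Sec. 3.2, we prove that $T^{\kappa+o(1)}$ trees are sufficient (Theorem 3.1) and necessary (Theorem 3.2) for ST-UCB to have worst-case regret $\tilde{\mathcal O}(\sqrt T)$. Both results concern the nonlinear algorithm, with all splits and leaves trained.
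- In Sec. 3.3, we show that a reweighted initialization gives the same regret with polylogarithmically many trees.
- In Sec. 4, we compare these results with the existing theory and correct the depth dependence of its eigenvalue bound.

## 2 Preliminaries

**Problem setting.** In round $t$, the environment presents a finite set $\mathcal X_t\subset\mathbb S^{d-1}$, which may depend on the past. The learner selects $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\epsilon_t$. The regret is $R_T=\sum_{t\le T}[\max_{x\in\mathcal X_t}f(x)-f(x_t)]$.

**Soft tree ensemble.** A perfect binary tree of depth $\mathcal D$ has a weight $w_i\in\mathbb R^d$ at each internal node and a value $\pi_l$ at each leaf. Collect them in $\vartheta=(w,\pi)\in\mathbb R^q$. With $\sigma(z)=\frac12+\frac12\operatorname{erf}(\alpha z)$, the tree outputs

$$\tilde h(x;\vartheta)=\sum_l\pi_l\,p_l(x;w).$$

Here $p_l$ is the product, along the path to leaf $l$, of $\sigma(w_i^\top x)$ for left turns and $1-\sigma(w_i^\top x)$ for right turns. The ensemble and its gradient are

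$$h(x;\theta)=\frac1{\sqrt M}\sum_{m=1}^M\tilde h(x;\theta^{(m)}),\qquad g(x;\theta)=\nabla_\theta h(x;\theta).$$

Our results are expressed through

$$\psi(u)=2\alpha^2(\cosh u-1),\qquad \tau=2\operatorname{arsinh}\frac1{2\alpha},\qquad \nu=\sqrt{1+4\alpha^2},\qquad \kappa=\frac1{\nu\tau}.$$

Note that $\psi(\tau)=1$, $\psi'(\tau)=\nu$, and $\kappa=\tanh(\tau/2)/\tau$.

**Tree neural tangent kernel.** For $\vartheta\sim\mathcal N(0,I_q)$ and $z=x^\top x'$, Theorem 1 of [10] can be written as

$$k_{\rm TNTK}(x,x'):=\mathbb E\langle\nabla_\vartheta\tilde h(x;\vartheta),\nabla_\vartheta\tilde h(x';\vartheta)\rangle=\frac{d}{dz}\left[z\Big(\frac12+\frac1\pi\arcsin\frac z{\cosh\tau}\Big)^{\mathcal D}\right].\tag{1}$$

Let $(Y_{n,j})_{j\le N_{d,n}}$ be the spherical harmonics of degree $n$, orthonormal for the uniform probability measure. Their number satisfies $N_{d,n}\le2(n+1)^{d-2}$, and $\sum_jY_{n,j}(x)^2=N_{d,n}$. Let $P_n$ be the projection onto their span. We write $k_{\rm TNTK}(x,x')=\sum_{n,j}\lambda_nY_{n,j}(x)Y_{n,j}(x')$.

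## 3 Ensemble size of the UCB strategy

### 3.1 Algorithm: ST-UCB

We recall the algorithm of [8].

**Initialization.** Draw $M/2$ trees independently from $\mathcal N(0,I_q)$, where $M$ is even. Pair each tree $(w,\pi)$ with its mirror $(w,-\pi)$. The resulting $\theta_0$ satisfies $h(\cdot;\theta_0)=0$.

**Learning.** The parameter $\theta_t$ is obtained by $J$ gradient steps of size $\eta$, started at $\theta_0$, on

$$L_t(\theta)=\sum_{i\le t}(h(x_i;\theta)-y_i)^2+\rho\|\theta-\theta_0\|^2.$$

**UCB-based selection.** The action $x_t$ maximizes $h(x;\theta_{t-1})+\beta\tilde\sigma_{t-1}(x)$ over $\mathcal X_t$, where

$$\tilde\sigma_t^2(x)=g(x;\theta_0)^\top\Sigma_t^{-1}g(x;\theta_0),\qquad\Sigma_t=I+\rho^{-1}\sum_{i\le t}g(x_i;\theta_0)g(x_i;\theta_0)^\top.$$

### 3.2 Theory of the ensemble size

**Assumption 3.1.** *(i) Given everything that precedes it, $\epsilon_t$ is centered and $\sigma_\epsilon$-sub-Gaussian. (ii) The reward $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k_{\rm TNTK}$. (iii) $\eta\le T^{-2}$ and $\eta J\ge1$.*

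**Remark 3.1.** Parts (i) and (ii) are as in [8], and (iii) contains the tunings used in its regret bound. Throughout, $d\ge2$, $\mathcal D\ge2$, $\alpha,\rho,B>0$, $\sigma_\epsilon$ and $\delta\in(0,1)$ are fixed. Positive constants $c,C$ may depend on them and change between lines, and $T$ is sufficiently large in terms of them. No constant depends on $M$ or on the action sets.

**Sufficient ensemble size.**

**Theorem 3.1.** *There are constants $C_1,C_2$ with the following property. Suppose Assumption 3.1 holds, $\beta=C_2\ln^{d/2}T$, and*

$$M\ge T^\kappa\exp\big(C_1\sqrt{\ln T\ln\ln T}\big).\tag{2}$$

*Then $R_T\le C\sqrt T\ln^dT$ with probability at least $1-\delta$.*

The proof is in Appendix B. Informally, $\lambda_n\approx e^{-\tau n}$, so the learner must resolve harmonics up to degree $n\approx(\ln T)/\tau$. The eigenvalue $\lambda_n$ comes mainly from trees with $\|\vartheta\|^2/2\approx n/\nu$. These occur with probability about $e^{-n/\nu}=T^{-\kappa}$, and the ensemble must contain some of them.

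The formal argument has three parts. The first identifies the spectrum.

**Lemma 3.1** (Eigenvalues of TNTK). *For all $n\ge0$,*

$$c(n+1)^{-C}e^{-\tau n}\le\lambda_n\le C(n+1)^Ce^{-\tau n}.$$

For a cutoff $N$, let $\varphi(x)=(\sqrt{\lambda_n}Y_{n,j}(x))_{n\le N,j}\in\mathbb R^K$, where $K=\mathcal O(N^{d-1})$. For a continuous function $F$ on the sphere, define

$$\mathbf c(F)=\big(\lambda_n^{-1/2}\langle F,Y_{n,j}\rangle\big)_{n\le N,j},\qquad |F|_>=\sum_{n>N}n^d\|P_nF\|_{L^2}.$$

For large $N$ we have $\|F-\varphi^\top\mathbf c(F)\|_\infty\le|F|_>$. Let $A(\theta)$ be the matrix of the linear map $v\mapsto\mathbf c(g(\cdot;\theta)^\top v)$, and let $A_0=A(\theta_0)$.

**Lemma 3.2** (Relative concentration to TNTK). *There are constants $b\ge1$, $C_0$ and $C_1$ with the following property. Put*

$$N=\lceil(\ln T+C_0\ln\ln T)/\tau\rceil,\qquad r=N^{-b},\qquad\varepsilon=rN^{-d-1}.$$

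*Then $|f|_>\le\varepsilon/\sqrt T$. Under (2), with probability $1-o(1)$, every $\theta$ with $\max_m\|\theta^{(m)}-\theta_0^{(m)}\|\le r$ satisfies:*

1. *$\|A_0A_0^\top-I_K\|\le1/N$ and $\|A(\theta)-A_0\|\le1/N$.*
2. *The block of $A(\theta)$ belonging to any one tree has norm at most $\varepsilon$.*
3. *$|g(\cdot;\theta)^\top v|_>\le\varepsilon\|v\|/\sqrt T$ for all $v$.*
4. *$\|g(x;\theta)\|\le C$ and $\|\nabla^2_\theta h(x;\theta)\|\le C$ for all $x\in\mathbb S^{d-1}$.*

**Lemma 3.3** (Confidence bound). *Suppose Assumption 3.1 holds, $h(\cdot;\theta_0)=0$, and the conclusions of Lemma 3.2 hold. With probability at least $1-\delta/2$, for all $t\le T$ and $x\in\mathbb S^{d-1}$,*

$$|f(x)-h(x;\theta_t)|\le C_2(\ln^{d/2}T)\,\tilde\sigma_t(x)+T^{-1/2}.$$

The usual proof of such a bound compares the trained model with its linearization. The Hessian estimate of [8] controls that difference only to order $M^{-1/2}$, which is far above $T^{-1/2}$ here. We show instead that training itself corrects the nonlinear error, while no single tree moves far.

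**Necessary ensemble size.**

**Theorem 3.2.** *Fix $\bar u>\tau$, on which constants may now depend. Let $M\le T$, $\beta\ge0$ and $u\in[\tau,\bar u]$ be arbitrary, and let $\eta,J$ satisfy Assumption 3.1(iii). Suppose that*

$$\Gamma:=\frac{(u-\tau)\ln T-\tau(\psi(u)-1)\ln M}{2(u+\tau)}\ge C\ln\ln T.$$

*Then there is an instance satisfying Assumption 3.1 on which, with probability at least $1/3$,*

$$R_T\ge\sqrt T\,e^\Gamma\ln^{-C}T.$$

**Corollary 3.1.** *If $M=T^\kappa e^{-\Delta}$ with $\Delta\ge C\sqrt{\ln T\ln\ln T}$, then some such instance has $R_T\ge\sqrt T\exp(c\Delta^2/\ln T)$ with probability at least $1/3$. In particular, $M=T^{\kappa-s}$ forces regret $T^{1/2+cs^2}$ for each fixed $s\in(0,\kappa)$. Moreover, $M=T^{o(1)}$ forces regret $T^{1-o(1)}$.*

The proofs are in Appendix C. Together with Theorem 3.1, they locate the threshold for $\tilde{\mathcal O}(\sqrt T)$ regret at

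$$\ln M=\kappa\ln T\pm\mathcal O\big(\sqrt{\ln T\ln\ln T}\big).$$

**Remark 3.2.** The hard instance has $\mathcal O(\ln T)$ actions and no noise, and its reward function does not depend on $\theta_0$. Its action sets react to the learner's choices, as both Theorem 3.1 and the analysis of [8] allow.

### 3.3 Reweighted initialization

Since the obstacle is the rarity of certain trees, importance sampling in the manner of [2, 4] can remove it. Draw the $M/2$ trees from $\mathcal N(0,(\ln T)I_q)$ and mirror them. Multiply the output of tree $m$ by the fixed number $\varpi_m>0$ given by

$$\varpi_m^2=(\ln T)^{q/2}\exp\Big(-\tfrac12\big(1-\tfrac1{\ln T}\big)\|\theta_0^{(m)}\|^2\Big).$$

Learning and selection are applied to this weighted ensemble without other changes.

**Theorem 3.3.** *With this initialization, Theorem 3.1 holds with (2) replaced by $M\ge\ln^CT$.*

The proof is in Appendix D.

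## 4 Comparison with the existing theory

**Comparison of ensemble size.** Eq. (333) of [8] requires $M=\Omega(T^6)$. The exponent $\kappa$ increases from $0$ to $1/2$ as the splits harden:

| $\alpha$ | 0.1 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | 0.212 | 0.401 | 0.465 | 0.490 | $\to1/2$ |

Eq. (162) of [8] also requires $M=\Omega(\lambda_{\min}^{-2})$, where $\lambda_{\min}$ is the least eigenvalue of the kernel matrix on the set $\mathcal X$ of all actions. If there are fewer than $|\mathcal X|$ harmonics of degree at most $n$, then $\lambda_{\min}\le|\mathcal X|\sum_{k>n}N_{d,k}\lambda_k$. By Lemma 3.1, that condition therefore forces $M\ge\exp(c|\mathcal X|^{1/(d-1)})$ for large $|\mathcal X|$. Theorem 3.1 has no such condition.

**Comparison of eigenvalue decay.** Lemma 3.1 of [8] states a decay rate $\mathcal D\ln(1+1/(4\alpha^2))$, proportional to the depth. Our Lemma 3.1 shows that the rate is $\tau$ at every depth $\mathcal D\ge2$. The earlier statement therefore fails for deep trees, for instance when $\alpha=1$ and $\mathcal D\ge5$. In Eq. (35) of [8], the exponents in the Cauchy product should sum to $i$ rather than $i\mathcal D$. The orders of the information gain and regret in [8] are unaffected.

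## 5 Conclusion and future direction

With a fixed regularization parameter, ST-UCB needs $T^{\kappa+o(1)}$ trees for $\tilde{\mathcal O}(\sqrt T)$ regret. This cost comes from the Gaussian initialization, and reweighting reduces it to a power of $\ln T$.

Our results are asymptotic, with constants that depend on $d$ and $\mathcal D$, and we report no experiments. We have not determined the exact regret below the threshold. It also remains open whether the same threshold holds for a fixed action set or for Gaussian noise of fixed positive variance, and how it moves when $\rho$ decreases with $T$.

## A Spectrum of soft trees

### A.1 Harmonics of a single tree

Write $\ell=\ell(\vartheta)=\|\vartheta\|^2/2$. For standard normal $\vartheta$, it has the Gamma$(q/2,1)$ distribution. Hence, for each fixed $C$,

$$\mathbb E[(1+\ell)^Ce^{(1-s)\ell}]\le C's^{-C'}\qquad(0<s\le1).\tag{3}$$

For $s\in[0,1]$, convexity of $\psi$ and the AM–GM inequality give, respectively,

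$$\psi((1-s)\tau)\le1-s,\qquad \ell(\vartheta')\le(1+s^2)\ell(\vartheta)+1\ \text{ if }\|\vartheta'-\vartheta\|\le s.\tag{4}$$

**Lemma A.1.** *Let $F$ be a first- or second-order partial derivative of $\tilde h(\cdot;\vartheta)$ with respect to $\vartheta$. Let $\hat F(k)$ be its Fourier coefficients along any great circle. Uniformly for $u$ in a compact subset of $(0,\infty)$,*

$$|\hat F(k)|^2\le C(1+\ell)^Ce^{\ell\psi(u)-|k|u},\qquad\|P_nF\|_\infty^2\le C(1+n)^C(1+\ell)^Ce^{\ell\psi(u)-nu}.$$

*Proof.* Parametrize the circle by $z(\phi)=x\cos\phi+x'\sin\phi$, with $x,x'$ orthonormal. On the strip $|\operatorname{Im}\phi|\le u/2$ we have $\|z\|\le C$ and $\|\operatorname{Im}z\|\le\sinh(u/2)$.

For complex $\omega$, we have $\sigma'(\omega)=\alpha\pi^{-1/2}e^{-\alpha^2\omega^2}$. Integrating vertically from the real axis shows that each of $|\sigma|,|1-\sigma|,|\sigma'|,|\sigma''|$ is at most $C(1+|\omega|)e^{\alpha^2(\operatorname{Im}\omega)^2}$. Each $w_i$ enters at most one factor of $p_l$. On the strip, therefore,

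$$|F(z(\phi))|\le C(1+\ell)^Ce^{\alpha^2\|w\|^2\sinh^2(u/2)}\le C(1+\ell)^Ce^{\ell\psi(u)/2}.$$

Shifting the contour of the Fourier integral proves the first bound.

For the second, $P_nF(x)=N_{d,n}\mathbb E_y[F(y)\mathcal G_n(x^\top y)]$, where $y$ is uniform and $\mathcal G_n$ is the normalized Gegenbauer polynomial, so $|\mathcal G_n|\le1$. Average $F(z(\phi))$ over unit vectors $x'\perp x$. The result is a cosine series in $\phi$ whose coefficients obey the first bound. The function $\cos k\phi$ is a polynomial of degree $k$ in $x^\top y=\cos\phi$, so terms with $k<n$ are orthogonal to $\mathcal G_n$. Summing the terms with $k\ge n$ gives the claim. ∎

### A.2 Proof of Lemma 3.1

By (1), $N_{d,n}\lambda_n=\mathbb E\sum_i\|P_n\partial_i\tilde h\|_{L^2}^2$. Apply Lemma A.1 with $u=(1-\frac1{n+2})\tau$, followed by (4) and (3). This proves the upper bound.

For the lower bound, expand (1) as $\sum_kb_kz^k$. The Taylor coefficients of $\arcsin$ are nonnegative, and of order $k^{-3/2}$ for odd $k$. Since $\mathcal D\ge2$, an even degree $k\ge2$ can be obtained by multiplying terms of degrees $1$ and $k-1$. Thus $b_k\ge c(k+1)^{-3/2}(\cosh\tau)^{-k}$ for all $k\ge0$.

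By the Funk–Hecke formula (see [3]), the eigenvalue of $(x^\top x')^k$ in degree $n$ is zero unless $k=n+2j$ with $j\ge0$. In that case it equals

$$\frac{\Gamma(d/2)\,k!}{2^k\,j!\,\Gamma(n+j+d/2)}\ge c(k+1)^{-d/2}\,2^{-k}\binom kj.$$

Let $S_k$ be the random walk with steps $\pm1$ of probabilities $e^{\pm\tau}/(2\cosh\tau)$. Then $(2\cosh\tau)^{-k}\binom kj=e^{-\tau n}\mathbb P(S_k=n)$, so

$$\lambda_n\ge ce^{-\tau n}\sum_k(k+1)^{-C}\,\mathbb P(S_k=n).$$

The mean hitting time of $n$ is $n\coth\tau$. The walk thus visits $n$ by time $2n\coth\tau$ with probability at least $1/2$, which proves the lower bound. ∎

## B Regret above the threshold

### B.1 Proof of Lemma 3.2

Define

$$Z(\vartheta)=\sup_{\vartheta'}\sum_F\|\mathbf c(F)\|^2,\qquad Z'(\vartheta)=\sup_{\vartheta'}\sum_F|F|_>^2.$$

The suprema are over $\|\vartheta'-\vartheta\|\le N^{-1/2}$. The sums are over the entries of the gradient and Hessian of $\tilde h(\cdot;\vartheta')$. Both quantities are invariant under mirroring. Write $Z_m,Z'_m$ for their values at $\theta_0^{(m)}$.

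**First moments.** For $0\le\zeta\le\tau/2$ and large $N$, Lemmas A.1 and 3.1 together with (4) give

$$Z+e^{\tau N}Z'\le N^C(1+\ell)^C\exp\big((1+1/N)\psi(\tau-\zeta)\,\ell+N\zeta\big).\tag{5}$$

At $\zeta=2\tau/N$, the coefficient of $\ell$ is at most $1-1/N$. By (3), there is a constant $C_3$ with $\mathbb EZ\le N^{C_3}$ and $\mathbb EZ'\le N^{C_3}e^{-\tau N}$. Also, $|f|_>\le B\sum_{n>N}n^d\sqrt{\lambda_n}\le N^Ce^{-\tau N/2}$.

Take $b=C_3/2+2$, and then take $C_0$ large. This gives $|f|_>\le\varepsilon/\sqrt T$. By Markov's inequality, with probability $1-o(1)$,

$$\frac{r^2}M\sum_mZ_m\le N^{-2},\qquad\frac1M\sum_mZ_m'\le\frac{\varepsilon^2}T.\tag{6}$$

**A fractional moment.** Let $\zeta=\sqrt{C_4\ln N/N}$, with $C_4\ge1$ to be chosen. Define $a\in(1,2]$ by

$$1/a=(1+1/N)\psi(\tau-\zeta)+\zeta^2=1-\nu\zeta+\mathcal O(\zeta^2).$$

Raise (5) to the power $a$ and apply (3) with $s=a\zeta^2\ge1/N$. This gives $(\mathbb EZ^a)^{1/a}\le N^Ce^{N\zeta}$. Hence

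$$Q:=(M/2)^{1/a-1}(\mathbb EZ^a)^{1/a}\le N^C\exp\big(N\zeta-(1-C\zeta)\,\zeta\nu\ln(M/2)\big),$$

where $C$ does not depend on $C_4$. If $C_1$ is large in terms of $C_4$, condition (2) implies $\nu\ln(M/2)\ge(1+(C+2)\zeta)N$. Then $Q\le N^Ce^{-N\zeta^2}=N^{C-C_4}$. Choose $C_4$ so that

$$Q\le\varepsilon^2/(N^2K^2).\tag{7}$$

Since $\max_mZ_m\le(\sum Z_m^a)^{1/a}$, with the sum over the $M/2$ independent trees, we have $\mathbb E\max_mZ_m/M\le Q$.

The matrix $A_0A_0^\top$ is an average of $M/2$ independent matrices. Their mean is $I_K$ by (1), and their entries are bounded by the corresponding $Z_m$. For independent centered variables, the von Bahr–Esseen inequality [17] states that $\mathbb E|\sum X_i|^a\le2\sum\mathbb E|X_i|^a$. Applying it to each entry gives $\mathbb E\|A_0A_0^\top-I_K\|\le4K^2Q$. By (7) and Markov's inequality, with probability $1-o(1)$,

$$\max_mZ_m/M\le\varepsilon^2,\qquad\|A_0A_0^\top-I_K\|\le1/N.\tag{8}$$

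**Conclusion.** Integrating second derivatives gives $\|A(\theta)-A_0\|_F^2\le r^2M^{-1}\sum_mZ_m$. Items 1 and 2 therefore follow from (6) and (8). Item 3 follows from (6) and the Cauchy–Schwarz inequality.

Since $\|\varphi(x)\|^2\le k_{\rm TNTK}(x,x)\le C$, items 1 and 3 bound $\|g\|$. The Hessian is block diagonal, and block $m$ has squared norm at most $C(Z_m+Z_m')/M\le C$. This proves item 4. ∎

### B.2 Proof of Lemma 3.3

Put

$$\beta_0=\ln^{d/2}T,\qquad\|F\|_t^2=\sum_{i\le t}F(x_i)^2,\qquad\|F\|_*=\|\mathbf c(F)\|+\sqrt T\,|F|_>.$$

**Step 1: the noise.** We claim that, with probability at least $1-\delta/2$, all $|\epsilon_i|\le\ln T$ and

$$\Big|\sum_{i\le t}\epsilon_iF(x_i)\Big|\le C\beta_0(\|F\|_t+\|F\|_*)\qquad\text{for all }t\le T\text{ and all }F.\tag{9}$$

The bound on $|\epsilon_i|$ is a union bound. For (9), let $V_t=I+\sum_{i\le t}\varphi(x_i)\varphi(x_i)^\top$. Theorem 1 of [1] gives, with probability at least $1-\delta/8$ and for all $t\le T$,

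$$\Big\|\sum_{i\le t}\epsilon_i\varphi(x_i)\Big\|^2_{V_t^{-1}}\le\sigma_\epsilon^2\big(\ln\det V_t+2\ln(8/\delta)\big)\le CK\ln T\le C\beta_0^2.$$

Since $\|\mathbf c(F)\|_{V_t}\le\|F\|_t+\|F\|_*$, this handles the degrees $n\le N$.

For the higher degrees, let $H_n=\max_{t\le T}\|(\sum_{i\le t}\epsilon_iY_{n,j}(x_i))_j\|$. Doob's inequality gives $\mathbb EH_n^2\le4\sigma_\epsilon^2TN_{d,n}$, so $\mathbb E\sum_{n\ge1}n^{-2d}H_n^2\le CT$. With probability at least $1-\delta/8$, all $H_n\le Cn^d\sqrt T$ for $n\ge1$. These degrees then contribute at most $C\sqrt T|F|_>$, which proves (9).

**Step 2: the loss near the initialization.** Fix $t$, and write $L=L_t$ and $\xi=\theta-\theta_0$. We work in the convex set

$$\mathcal U=\{\theta:\ \max_m\|\xi^{(m)}\|\le r,\ \|\xi\|\le\sqrt T\}.$$

On $\mathcal U$, the matrix $A(\theta)$ has a right inverse $A(\theta)^+$ of norm at most $2$. Let $\xi^*=A_0^+\mathbf c(f)$, so that $\|\xi^*\|\le2B$. Define

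$$F_\theta=h(\cdot;\theta)-f,\qquad s=\|F_\theta\|_t,\qquad X=\|\xi-\xi^*\|+\beta_0,\qquad G=\|\nabla L(\theta)\|.$$

Integrating items 1 and 3 of Lemma 3.2 from $\theta_0$ to $\theta$ gives $\|\mathbf c(F_\theta)-A_0(\xi-\xi^*)\|\le\|\xi\|/N$ and $\sqrt T|F_\theta|_>\le C\varepsilon X$. Consequently,

$$\|F_\theta\|_*\le CX,\qquad\|F_\theta-g(\cdot;\theta)^\top(\xi-\xi^*)\|_*\le CX/N.\tag{10}$$

We have $L-\sum\epsilon_i^2=s^2+\rho\|\xi\|^2-2\sum\epsilon_iF_\theta(x_i)$. By (9), the last term is at most $C\beta_0(s+X)$ in absolute value. For a large constant $C_5$, the shifted loss $U=L-\sum\epsilon_i^2+C_5\beta_0^2$ thus satisfies

$$c(s^2+X^2)\le U\le C(s^2+X^2).\tag{11}$$

Let $\mathcal R(F)=\sum_{i\le t}(h(x_i;\theta)-y_i)F(x_i)$. With $g=g(\cdot;\theta)$, we have $\langle\nabla L,v\rangle=2\mathcal R(g^\top v)+2\rho\,\xi^\top v$. We claim that

$$|\mathcal R(F)|\le C(G+s+X)\|F\|_*\qquad\text{for all }F.\tag{12}$$

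To see this, take $v=A(\theta)^+\mathbf c(F)$. Then $|\mathcal R(g^\top v)|\le C(G+X)\|F\|_*$. The remainder $F'=F-g^\top v$ has $\mathbf c(F')=0$, so $\|F'\|_t\le\|F'\|_*\le C\|F\|_*$. The Cauchy–Schwarz inequality and (9) give $|\mathcal R(F')|\le C(s+\beta_0)\|F\|_*$, proving (12).

Next, $\mathcal R(F_\theta)\ge s^2-C\beta_0(s+X)$ and $\xi^\top(\xi-\xi^*)\ge X^2/2-\beta_0^2-CX$. Apply (12) to the second function in (10), and absorb the cross terms using (11). We obtain

$$\langle\nabla L,\xi-\xi^*\rangle\ge c_0U-C\beta_0^2-CXG/N\tag{13}$$

for a constant $c_0>0$. The left side is at most $XG$, so (11) gives $s\le C(G+X)$.

Finally, a unit vector $v$ supported on one tree has $\|g^\top v\|_*\le2\varepsilon$, by items 2 and 3. So (12) yields

$$\|\nabla_{\theta^{(m)}}L-2\rho\,\xi^{(m)}\|\le C\varepsilon(G+X)\qquad\text{for every }m.\tag{14}$$

**Step 3: gradient descent.** Subscripts $j$ now denote gradient steps. By item 4, the gradient and Hessian of $L$ have norm at most $CT^{3/2}$ on $\mathcal U$. A step from $\mathcal U$ therefore has length at most $CT^{-1/2}\le r/2$.

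Assume inductively that $\max_m\|\xi_j^{(m)}\|\le r/2$ and $\|\xi_j\|\le\sqrt T/2$ for all $j\le k$. Then iterate $k+1$ lies in $\mathcal U$, and the descent lemma gives

$$U_{j+1}\le U_j-\eta G_j^2/2\qquad(j\le k).\tag{15}$$

Let $\omega_j=\min\{1,1/T+j\eta\}$ and $W_j=\|\xi_j-\xi^*\|^2+\beta_0^2+c_0\omega_jU_j$. By (13) and (15),

$$W_{j+1}-W_j\le-c_0\eta U_j+C\eta\beta_0^2+C\eta X_jG_j/N+\eta^2G_j^2-\tfrac{c_0}2\eta\omega_jG_j^2.$$

Since $\eta\le\omega_j/T$ and $X_j^2\le2W_j$, the AM–GM inequality gives

$$W_{j+1}+\tfrac{c_0}4\eta\omega_jG_j^2\le\Big(1+\frac{C\eta}{N^2\omega_j}\Big)W_j+C\eta\beta_0^2.\tag{16}$$

Put $j_1=\lceil1/\eta\rceil$. Then $\sum_{j<j_1}\eta/\omega_j\le C\ln T\le N^2$. Also $W_0\le C\beta_0^2$, because $U_0\le CT$. Iterate (16) up to step $\min\{j_1,k+1\}$. From $j_1$ onward $\omega_j=1$, and we use (15) and (11) instead. With constants independent of $k$, this gives

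$$X_j\le C\beta_0\ \ (j\le k+1),\qquad\sum_{j\le k}\eta\omega_jG_j^2\le C\beta_0^2,\qquad U_j\le C\beta_0^2\ \ (j_1\le j\le k+1).\tag{17}$$

Now unroll (14). Apply the Cauchy–Schwarz inequality with (17) and $\sum_{j\le k}\eta(1-2\eta\rho)^{k-j}/\omega_j\le C\ln T$:

$$\|\xi_{k+1}^{(m)}\|\le C\varepsilon\sum_{j\le k}\eta(1-2\eta\rho)^{k-j}(G_j+\beta_0)\le C\varepsilon\beta_0\sqrt{\ln T}\le r/2.$$

Also $\|\xi_{k+1}\|\le C\beta_0\le\sqrt T/2$, which closes the induction. Since $J\ge j_1$, the output $\theta_t$ has $s+X\le C\beta_0$.

**Step 4: the confidence bound.** Let $F=F_{\theta_t}$ and $v=A_0^+\mathbf c(F)$. Then $\|v\|\le C\beta_0$, and

$$\|F-g(\cdot;\theta_0)^\top v\|_\infty\le C\varepsilon\beta_0/\sqrt T\le T^{-1/2}.$$

Hence $v^\top\Sigma_tv\le\|v\|^2+(s+1)^2/\rho\le C\beta_0^2$. By the Cauchy–Schwarz inequality, $|g(x;\theta_0)^\top v|\le C\beta_0\tilde\sigma_t(x)$. ∎

### B.3 Proof of Theorem 3.1

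By Lemmas 3.2 and 3.3 and the selection rule, with probability at least $1-\delta$,

$$R_T\le2\beta\sum_t\tilde\sigma_{t-1}(x_t)+2\sqrt T.$$

Since $\tilde\sigma_t\le C$,

$$\sum_t\tilde\sigma_{t-1}^2(x_t)\le C\sum_t\ln\big(1+\tilde\sigma_{t-1}^2(x_t)/\rho\big)=C\ln\det\Sigma_T.$$

The matrix with rows $g(x_t;\theta_0)^\top$ equals $\Phi A_0+E$, where $\Phi$ has rows $\varphi(x_t)^\top$ and $\|E\|_F\le\varepsilon$. Its Gram matrix is at most $4\Phi\Phi^\top+2EE^\top$ in the semidefinite order. Therefore

$$\ln\det\Sigma_T\le K\ln(1+CT)+2\varepsilon^2/\rho\le C\ln^dT.$$

The Cauchy–Schwarz inequality completes the proof. ∎

## C Regret below the threshold

### C.1 Proof of Theorem 3.2

The reward will be a high-degree harmonic that the ensemble barely detects, plus a smaller term that reverses the apparent order of two actions.

Let $n$ be the least odd integer with $n(u+\tau)\ge2\ln T+(\psi(u)-1)\ln M$. Then $n\asymp\ln T$, and

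$$M^{\psi(u)-1}e^{-nu}\le e^{\tau n}/T^2,\qquad e^{-\tau n/2}\asymp e^\Gamma/\sqrt T.\tag{18}$$

The actions are $z_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n,0,\dots,0)$ for $0\le i<2n$, so that $z_n=-z_0$. Define

$$\chi(\theta)=\frac1{2n}\sum_i(-1)^ih(z_i;\theta),\qquad D(\theta)=h(z_0;\theta)-h(z_n;\theta).$$

**Step 1: the initialization.** We show that there is $P=\ln^CT$ such that, with probability $1-o(1)$, the following hold whenever $\|\xi\|=\|\theta-\theta_0\|\le1/P$:

$$\|g(x;\theta)\|,\ \|\nabla^2h(x;\theta)\|\le P,\qquad\|\nabla\chi(\theta)\|\le Pe^{\tau n/2}/T,\qquad\|\nabla D(\theta_0)\|\ge1/P.\tag{19}$$

Let $\ell_m=\ell(\theta_0^{(m)})$ and $\ell^*=\ln M+(q+1)\ln\ln T$. The Gamma tail and a union bound give $\max_m\ell_m\le\ell^*$ with probability $1-o(1)$. By (4), we then have $\ell(\theta^{(m)})\le\ell_m+3$ throughout the ball. On real inputs, the first two derivatives of a tree are at most $C(1+\|\vartheta\|)$. This proves the first pair of bounds.

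The alternating average of a function over the $z_i$ is the sum of its Fourier coefficients at the odd multiples of $n$. So Lemma A.1 gives

$$\|\nabla\chi(\theta)\|^2\le(\ln T)^Ce^{-nu}\frac1M\sum_me^{\psi(u)\ell_m}.$$

Since $\psi(u)\ge1$,

$$\mathbb E[e^{\psi(u)\ell}\mathbf 1_{\ell\le\ell^*}]\le C(\ell^*)^{q/2}e^{(\psi(u)-1)\ell^*}\le(\ln T)^CM^{\psi(u)-1}.$$

Markov's inequality and (18) now prove the bound on $\nabla\chi$.

The probabilities of the leaves left of the root sum to $\sigma(w_1^\top x)$. Using only the leaf derivatives,

$$\|\nabla D(\theta_0)\|^2\ge\frac{2^{-\mathcal D}}M\sum_m\operatorname{erf}^2(\alpha w_1^{(m)\top}z_0).$$

By Markov's inequality, with probability $1-o(1)$ at least half of the trees have $|w_1^{(m)\top}z_0|\ge1/\ln T$. This completes the proof of (19).

Enlarging $P$ preserves (19). By Lemma 3.1 we may thus also assume that $n\le P$ and $\lambda_k^{-1/2}\le Pe^{\tau n/2}$ for all $k\le n$.

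**Step 2: the instance.** The function $q_k(x)=\operatorname{Re}(x_1+\mathrm ix_2)^k$ is a spherical harmonic of degree $k$ bounded by $1$. Let

$$f_0=\frac1n\Big(q_n+2\sum_{k<n,\ k\text{ odd}}q_k\Big).$$

Summing a geometric series shows that $f_0(z_0)=1$, $f_0(z_n)=-1$, and $f_0=0$ at the other actions. Set

$$f=a_1q_n-a_2f_0,\qquad a_1=e^{-\tau n/2}P^{-10},\qquad a_2=T^{-1/2}P^{-2}.$$

By (18) and the hypothesis on $\Gamma$, we have $a_2\le a_1/2$. Hence $f(z_0)-f(z_n)=2(a_1-a_2)\ge a_1$. The RKHS norm of $f$ is at most $(a_1+a_2)Pe^{\tau n/2}\le2P^{-9}\le B$.

The reward is $\varsigma f$ for a sign $\varsigma\in\{\pm1\}$, observed without noise. Play proceeds in cycles of $2n$ rounds. The first round of a cycle offers $\{z_0,z_n\}$. Each remaining round offers a single action not yet played in that cycle.

**Step 3: training gives the wrong order.** Let $t\in[T/2,T)$ be the end of a cycle. Every action has been played $t/(2n)$ times, so

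$$L_t(\theta)-L_t(\theta_0)=\sum_{i\le t}h(x_i;\theta)^2+\varsigma\frac{ta_2}nD(\theta)-2\varsigma ta_1\chi(\theta)+\rho\|\xi\|^2.\tag{20}$$

On the ball $\|\xi\|\le1/P$, (19) and $\chi(\theta_0)=0$ give

$$|2ta_1\chi(\theta)|\le2P^{-9}\|\xi\|\le\tfrac\rho2\|\xi\|^2+CP^{-18}.\tag{21}$$

Completing the square shows that the first two terms of (20) sum to at least $-Ta_2^2=-P^{-4}$. Thus any point of the ball with $L_t(\theta)\le L_t(\theta_0)$ has $\|\xi\|\le CP^{-2}\le1/(2P)$.

On the ball $|h|\le1$, so the gradient and Hessian of $L_t$ have norm at most $TP^3$. Each step therefore has length at most $P^3/T$. By induction, all iterates stay in the ball, and step $j$ lowers the loss by at least $\eta G_j^2/2$, where $G_j$ is the gradient norm.

By (19) and (20),

$$G_0\ge\frac{ta_2}{nP}-2P^{-9}\ge\frac{\sqrt T}{3P^4},\qquad G_{j+1}\ge(1-\eta TP^3)G_j.$$

So $G_j\ge G_0/2$ during the first $\lfloor1/(2\eta TP^3)\rfloor\le J$ steps. The total decrease of the loss is then at least $cG_0^2/(TP^3)\ge cP^{-11}$. Substituting this and (21) into (20) gives

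$$\varsigma\frac{ta_2}nD(\theta_t)\le-cP^{-11}+CP^{-18}<0.$$

Under either sign, the trained model ranks the worse of $z_0$ and $z_n$ strictly higher.

**Step 4: the bonus cannot correct both signs.** Run the two instances with the same $\theta_0$. At the end of each cycle they have the same $\Sigma_t$. If $\beta\tilde\sigma_t(z_0)\le\beta\tilde\sigma_t(z_n)$, the algorithm errs in round $t+1$ under $+f$. Otherwise it errs under $-f$.

There are at least $T/(5n)$ such values of $t$. On the event (19), therefore,

$$R_T(f)+R_T(-f)\ge\frac{a_1T}{5n}\ge c\sqrt T\,e^\Gamma P^{-11}.$$

This event has probability at least $2/3$. Hence one of the two signs incurs at least half of this regret with probability at least $1/3$. ∎

### C.2 Proof of Corollary 3.1

Take $u=\tau+\zeta$ with $0\le\zeta\le1$. Then $\psi(u)-1\le\nu\zeta+C\zeta^2$. Since $\nu\tau\kappa=1$, the numerator of $\Gamma$ is at least $\nu\tau\zeta\Delta-C\zeta^2\ln T$. Choosing $\zeta=c\Delta/\ln T$ with $c$ small gives $\Gamma\ge c'\Delta^2/\ln T$. The assumption on $\Delta$ lets us apply Theorem 3.2 and absorb its logarithmic factor.

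If $M=T^{o(1)}$, then $\Gamma/\ln T\to(u-\tau)/(2(u+\tau))$ for each fixed $u>\tau$. This limit approaches $1/2$ as $u$ grows. ∎

## D Proof of Theorem 3.3

The number $\varpi^2$ is the density of $\mathcal N(0,I_q)$ with respect to $\mathcal N(0,(\ln T)I_q)$. It is invariant under mirroring, so $h(\cdot;\theta_0)=0$ still holds.

In Appendix B.1, replace $Z$ and $Z'$ by $\varpi^2Z$ and $\varpi^2Z'$. Their means, and the identity $\mathbb EA_0A_0^\top=I_K$, are unchanged. In particular, (6) still holds.

Apply (5) with $\zeta=\tau(1/N+1/\ln T)$. Then $N\zeta\le C$, and by (4) the coefficient of $\ell$ is at most $1-1/\ln T$. Multiplying by $\varpi^2$ cancels the exponential:

$$\varpi^2Z\le N^C(1+\ell)^C.$$

Under the new distribution, $\ell/\ln T$ is Gamma$(q/2,1)$. Hence $\mathbb E(\varpi^2Z)^2\le N^C$. Taking $a=2$ in the definition of $Q$ gives $Q\le N^C/\sqrt M$, so (7) holds once $M\ge\ln^CT$.

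The rest of Appendix B.1 now yields the conclusions of Lemma 3.2. Appendices B.2 and B.3 use only those conclusions and $h(\cdot;\theta_0)=0$, so they apply unchanged. ∎
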